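# The Greedy Procedure over Polymatroids: Necessary and Sufficient Conditions on the Objective, and Polynomial Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen and Groenevelt proved that the greedy procedure maximizes every weakly concave order over every polymatroid. We determine exactly which orders it maximizes over all polymatroids when lower bounds on the allocations and on their total are admitted. They are described by a stopping condition and by *persistence*, a local condition on three activities. Without lower bounds, persistence remains necessary and sufficient for nondecreasing orders without ties. We then show that every persistent order can be maximized over the points of a polymatroid with a prescribed total in polynomial time, given oracles for comparison and membership, although local optima need not be global. The total may be left free if the order is nondecreasing or weakly concave. For weakly concave orders, the number of comparisons can be reduced to within logarithmic factors of the minimum.

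---

A planner who distributes indivisible units over a set $E$ of $n$ activities often faces a problem of the form

$$\text{maximize } r(z)\quad\text{subject to}\quad \sum_{i\in S}z_i\le V(S)\ \ (S\subseteq E),\qquad z\ge 0\text{ and integer}.$$

The greedy procedure hands out one unit at a time, always where it does the most good. Since it only compares allocations, $r$ may be replaced by a complete order $R$. Its success depends on both the feasible region and the order.

The role of the region is well understood. By Edmonds (1970), the procedure is correct for all linear objectives precisely on polymatroids. The main theorem of Federgruen and Groenevelt (1986), hereafter FG, replaces linear objectives by *weakly concave* orders. That theorem leaves two questions:

(a) Weak concavity is only sufficient. For which orders is the procedure correct on all polymatroids?

(b) The procedure may take $V(E)$ steps. Can these orders be maximized in time polynomial in $n$ and $\log V(E)$?

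The work closest to (a) concerns one given matroid or greedoid. Korte and Lovász (1984) showed that the procedure finds an optimal base if, roughly speaking, a best continuation remains best later on. Szeszlér (2021) gave an exchange condition on the greedoid and the objective which is sufficient, and whose failure makes the procedure fail on some minor. Both conditions involve the feasible region and compare sets that may be far apart. Valuated matroids (Dress and Wenzel 1990) and M♮-concave functions (Murota 2003) can be maximized greedily over their own domains, but not over an arbitrary polymatroid.

For (b), polynomial algorithms are known for separable concave functions (Groenevelt 1991, Hochbaum 1994, Moriguchi and Shioura 2004) and for M-concave functions (Shioura 1998). Murota and Shioura (2023) extended the latter result to semistrictly quasi M♮-concave functions with bounded M♮-convex domains. These functions are also called ordinally concave (Fujishige, Kojima and Yokote 2024). In all of these classes a local optimum is global. Weakly concave orders lack this property, as FG observed, and we know of no earlier polynomial algorithm for them.

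We answer both questions. Call an order *persistent* if, whenever activity $i$ is at least as attractive as $j$ and as $k\ne i$, it remains at least as attractive as $j$ after one unit is given to $k$. Let $L=\lceil\log_2(V(E)+2)\rceil$.

1. The procedure solves all polymatroid problems with lower bounds if and only if the order is persistent and satisfies a stopping condition (Theorem 2). This class properly contains the weakly concave orders.
2. Without lower bounds, it is correct on all polymatroids if and only if it is correct on boxes with at most one additional constraint on two variables. For nondecreasing orders without ties, this again means persistence (Theorem 3).
3. For every persistent order, the best point of a polymatroid with a prescribed total can be found with $O(n^6L^5)$ comparisons (Theorem 4). For weakly concave orders, $O(nL^2\log n)$ comparisons suffice (Theorem 5). Both algorithms may compare infeasible points.

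The sufficiency proof in the first result is a standard exchange argument. Our contributions are the exact local characterization and the algorithms, where the main difficulty is caused by ties.

Section 1 fixes notation. Section 2 introduces persistent orders, and Section 3 proves the characterizations. Sections 4 and 5 give the algorithms, and Section 6 discusses their limits.

## 1. Notation and Preliminaries

Let $\mathbf N$ be the set of nonnegative integers and $e^i$ the $i$th unit vector. For $z\in\mathbf N^E$ put $z(S)=\sum_{i\in S}z_i$, and call $z(E)$ the *level* of $z$. We write $x\vee y$ for the componentwise maximum and $[0,u]$ for $\{z\in\mathbf N^E:z\le u\}$.

An *order* $R$ is a complete, transitive relation $\ge_R$ on $\mathbf N^E$, with strict part $>_R$ and indifference $=_R$. It is *nondecreasing* if always $x+e^i\ge_R x$. It is *tie-free* if $x+e^i=_R x+e^j$ only when $i=j$.

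A *polymatroid* is a set $F=\{z\in\mathbf N^E:z(S)\le V(S),\ S\subseteq E\}$, where $V$ is integer-valued, nondecreasing and submodular, and $V(\varnothing)=0$. Its maximal points all have level $V(E)$, and its truncation $\{z\in F:z(E)\le c\}$ is again a polymatroid (Welsh 1976). For $x\in F$ let $A(x)=\{i:x+e^i\in F\}$.

**Lemma 1.** *Let $F$ be a polymatroid, $x,z\in F$ and $i\in A(x)$.*

(a) *If $x\le z$, $x\ne z$ and $x_i=z_i$, then $z+e^i-e^j\in F$ for some $j$ with $z_j>x_j$.*

(b) *If $z_j\le x_j$ for all $j\in A(x)$, then $z+e^i\in F$.*

**Proof.** Part (a) is property (F3) in Lemma 1 of FG. For (b), note that $T=E\setminus A(x)$ is the union of the sets $S$ with $x(S)=V(S)$. By submodularity, $x(T)=V(T)$. Hence, for every $S$,

$$(z+e^i)(S)\le V(S\cap T)+(x+e^i)(S\setminus T)\le V(S\cap T)+V(S\cup T)-V(T)\le V(S).\qquad\square$$

For $b\in F$ and an integer $c$ with $0\le c\le V(E)$, we study the problem

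$$\text{maximize } R \text{ over } \{z\in F:\ z\ge b,\ z(E)\ge c\}.\qquad P(R,F,b,c)$$

The main theorem of FG concerns $P(R,F,0,0)$. Their Lemmas 2 and 3 and their Example 2 address the two kinds of lower bounds. We call $i$ *best at $x$* if $i\in A(x)$ and $x+e^i\ge_R x+e^j$ for all $j\in A(x)$.

**Marginal Allocation Algorithm (MAA)**

*Step 0.* Set $z:=b$.

*Step 1.* If $A(z)=\varnothing$, stop. Otherwise choose an activity $i$ that is best at $z$.

*Step 2.* If $z(E)\ge c$ and $z>_R z+e^i$, stop.

*Step 3.* Set $z:=z+e^i$ and return to Step 1.

The MAA *solves* a problem if every run ends at an optimum, however ties are broken.

A *greedy path from $b$* is a sequence of points $x^t$, indexed by level, which starts at $b$ and adds a unit of a best activity at each step. For $b(E)\le t\le V(E)$, let $O_t(F,b)$ be the set of $R$-maximal points of $\{z\in F:z\ge b,\ z(E)=t\}$.

We also use these notions for $F=\mathbf N^E$, which agrees with a polymatroid up to any given level. We then call the path *free* and write $O_t(b)$.

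## 2. Persistent Orders

FG call an order *weakly concave* if it has the following two properties, for which we keep their labels.

(R1) If $y\ge x$ and $x\ge_R x+e^i$, then $y\ge_R y+e^i$.

(R3) If $y\ge x$, $y_i=x_i$ and $x+e^i\ge_R x+e^j$, then $y+e^i\ge_R y+e^j$.

We replace them by two weaker properties.

(G1) If $y\ge x$, and $x>_R x+e^j$ for every $j$ with $y_j>x_j$, then $x\ge_R y$.

(G2) If $k\ne i$, $x+e^i\ge_R x+e^j$ and $x+e^i\ge_R x+e^k$, then $x+e^k+e^i\ge_R x+e^k+e^j$.

The case $j=k$ is included in (G2). An order satisfying (G2) is *persistent*. Persistence is preserved when the origin is translated and when some components are held fixed.

Clearly (R3) implies (G2). Also, (R1) implies (G1), because under the hypothesis of (G1) no unit step on the way from $x$ to $y$ can be an improvement. Every nondecreasing order satisfies (G1).

**Lemma 2 (Persistence).** *Let $R$ be persistent, $y\ge x$ and $y_i=x_i$. Let $S\subseteq E$ contain every $k$ with $y_k>x_k$. If $x+e^i\ge_R x+e^j$ for all $j\in S$, then $y+e^i\ge_R y+e^j$ for all $j\in S$.*

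*In particular, if $i$ is best at $x$ and $y+e^i\in F$, then $i$ is best at $y$.*

**Proof.** Move from $x$ to $y$ by unit steps. Each step adds some $k\in S\setminus\{i\}$, so by (G2) it preserves all the inequalities. For the last statement take $S=A(x)$, which contains $A(y)$. $\square$

**Example 1 (A shared resource).** Let $n\ge3$ and

$$r(z)=\sum_{j=2}^n g_j(z_1+z_j),$$

where the $g_j$ are concave and strictly increasing. Activity 1 serves all users, while activity $j$ serves user $j$ alone. Activity 1 always has the strictly largest marginal return, so (G2) holds for $i=1$. If $i\ne1$, the hypothesis of (G2) forces $j,k\ne1$, and the conclusion follows from concavity. Thus (G1) and (G2) hold.

Now let $n=3$, and let $g_2$ and $g_3$ have increments $4,1,1,\ldots$ and $3,2,2,\ldots$. Then $e^2>_R e^3$ but $e^1+e^3>_R e^1+e^2$, so (R3) fails. Nor is $r$ ordinally concave on the polymatroid $\{z_1\le1,\ z_2+z_3\le1\}$. The only feasible exchange that moves unit 3 from $e^1+e^3$ to $e^2$ makes both points worse.

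**Example 2.** The function $r(z)=3\min(1,z_1+z_2)+z_1+2z_3$ is M♮-concave. It violates (G2) at $x=0$ with $(i,j,k)=(1,3,2)$. Together with Example 1, this shows that neither class contains the other.

We next describe how a tie-free persistent order can rank the activities. The construction is modeled on conditionally lexicographic preferences (Booth et al. 2010) and adaptive priority algorithms (Borodin, Nielsen and Rackoff 2003).

A *request rule* $\pi$ assigns an activity to every finite 0–1 word. Given a stock $z\in\mathbf N^E$, start from the empty word and repeatedly request the activity that $\pi$ assigns to the current word. If a unit of that activity is left, remove it and append 1. Otherwise refuse the request and append 0. Let $R_\pi$ compare stocks by the lexicographic order of the resulting infinite words.

**Proposition 1.** *Every $R_\pi$ is nondecreasing and persistent. Conversely, if $R$ is tie-free and persistent, some $R_\pi$ agrees with $R$ on all pairs $x+e^i$, $x+e^j$.*

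**Proof.** Let $\tau_i(x)\le\infty$ be the time at which $i$ is first refused under stock $x$. The processes for $x$ and $x+e^i$ agree before $\tau_i(x)$, and at that time a 0 becomes a 1. Hence $R_\pi$ is nondecreasing, and $x+e^i$ is at least as good as $x+e^j$ exactly when $\tau_i(x)\le\tau_j(x)$.

Suppose $k\ne i$ and $\tau_i(x)\le\min(\tau_j(x),\tau_k(x))$. The processes for $x$ and $x+e^k$ agree through time $\tau_i(x)$, or forever if this time is infinite. So $\tau_i(x+e^k)\le\tau_j(x+e^k)$, which is (G2).

For the converse, let $y$ record the units removed so far and $D$ the activities refused so far. Let $\pi$ request the $i\notin D$ for which $y+e^i$ is $R$-maximal, and any activity once $D=E$. Under a stock $x$, every activity is eventually refused. When $i$ is first refused, $y\le x$, with equality on $D\cup\{i\}$. Lemma 2 with $S=E\setminus D$ gives $x+e^i\ge_R x+e^j$ for every $j$ first refused later. Since $R$ is tie-free, the two rankings coincide. $\square$

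**Remark.** Consider the map that assigns to each matroid on $E$ the output of the MAA with $b=0$ and $c=0$. For a nondecreasing, tie-free order satisfying (R3), this map is determined by the ranking of $e^1,\ldots,e^n$. Such orders therefore give at most $n!$ maps.

Nondecreasing, tie-free persistent orders give at least $2^{2^{n-2}}$ maps. To see this, request $1,\ldots,n-2$, then request $n-1$ and $n$ in a sequence that depends arbitrarily on the answers, and then cycle through $E$ forever. Different choices are distinguished by the matroids $\{z_i\le u_i\ (i\le n-2),\ z_{n-1}+z_n\le1\}$ with $u_i\in\{0,1\}$.

## 3. Optimizing a Persistent Order over a Polymatroid

We begin with a prescribed total. For matroids, the next theorem also follows from Lemma 2 and the criterion of Korte and Lovász.

**Theorem 1.** *Let $R$ be persistent and $F$ a polymatroid. Every greedy path from $b$ satisfies $x^t\in O_t(F,b)$ at each of its levels $t$.*

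**Proof.** For $p\in O_t(F,b)$, let $s(p)$ be the largest $s$ with $x^s\le p$. Suppose $s=s(p)<t$, and write $x^{s+1}=x^s+e^i$. Then $p_i=x^s_i$. By Lemma 1(a) there is a $j\neq i$ such that $y=p-e^j\ge x^s$ and $y+e^i\in F$. By Lemma 2, $i$ is best at $y$, so $y+e^i\ge_R y+e^j=p$. Therefore

$$y+e^i\in O_t(F,b)\quad\text{and}\quad s(y+e^i)>s(p).\tag{1}$$

Repeating the exchange leads to $x^t$. $\square$

For $u\in\mathbf N^E$ with $u_i,u_j\ge1$, define the *test region*

$$C(u;i,j)=[0,u-e^i]\cup[0,u-e^j].$$

If $i=j$, this is a box. Otherwise it is $[0,u]$ with the added constraint $z_i+z_j\le u_i+u_j-1$. In both cases the constraints are tree-structured, so the region is a polymatroid (FG, Section 4.1.2).

**Theorem 2 (Main result).** *For any order $R$, these statements are equivalent:*

(i) *$R$ satisfies* (G1) *and* (G2).

(ii) *The MAA solves $P(R,F,b,c)$ for every polymatroid $F$ and all $b$ and $c$.*

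(iii) *The MAA solves $P(R,F,b,c)$ for every test region $F$ and all $b$ and $c$.*

**Proof.** (i) ⇒ (ii). Let a run end at $x^m$, so that $m\ge c$. Extend it to a greedy path reaching level $V(E)$. By Theorem 1, it suffices to show $x^m\ge_R x^t$ for all $t\ge\max(c,b(E))$. For $t\le m$ this holds because Step 2 did not stop the run earlier. If $t>m$, the run stopped in Step 2. Then $x^m>_R x^m+e^j$ for all $j\in A(x^m)$, and (G1) applies.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Under the hypothesis of (G1), the MAA for $P(R,[0,y],x,0)$ stops at once. Hence $x\ge_R y$.

Now assume the hypothesis of (G2). We may suppose $j\ne i$. Put $u=x+e^i+e^j+e^k$, and take $F=C(u;i,j)$, $b=x$ and $c=x(E)+2$. The only feasible solutions are $u-e^i$ and $u-e^j$. Since $A(x)=\{i,j,k\}$, some run begins by adding $i$, and that run ends at $u-e^j$. Thus $u-e^j\ge_R u-e^i$, which is the conclusion of (G2). $\square$

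Theorem 2 contains the sufficiency theorem of FG, and Example 1 shows that the extension is proper. Linear orders satisfy (i), so by Edmonds' theorem the class of regions cannot be enlarged either.

The necessity proof used lower bounds. We now show what remains true without them.

**Theorem 3.** *For any order $R$, the MAA solves $P(R,F,0,0)$ for all polymatroids $F$ if and only if it does so for all test regions. If $R$ is nondecreasing and tie-free, this happens if and only if $R$ is persistent.*

**Proof.** We repeatedly use one observation. If an initial part of a run on $F$ lies in a polymatroid $C\subseteq F$, it is also an initial part of a run on $C$.

Assume that the MAA is correct on test regions, and let $x^0,\ldots,x^m$ be a run on $F$. Choose an optimum $z$ and an index $s$ with $x^s\le z$, so that $s$ is as large as possible.

Suppose $s<m$, and write $x^{s+1}=x^s+e^i$. Then $z_i=x^s_i$. Also $z\ne x^s$, since otherwise $x^{s+1}$ would be optimal. By Lemma 1(a), some $C(z+e^i;i,j)\subseteq F$ contains both $z$ and $x^{s+1}$. Complete $x^0,\ldots,x^{s+1}$ to a run on this region. It ends at a point $z'\ge x^{s+1}$ with $z'\ge_R z$, contrary to the choice of $s$.

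Hence $s=m$. The given run is then a complete run on $[0,z]$, so $x^m\ge_R z$. This proves the first assertion.

Now let $R$ be nondecreasing and tie-free. Persistence is sufficient by Theorem 2. For necessity, take $x,i,j,k$ and $u$ as in the last paragraph of the proof of that theorem. The run from 0 on $C(u;i,j)$ ends at $u-e^i$ or $u-e^j$. It therefore leaves $[0,x]$, and it does so by adding some $h\in\{i,j,k\}$.

Suppose $h\ne i$. Up to and including this step, the run lies in the test region $[0,x+e^i]\cup[0,x+e^h]\subseteq C(u;i,j)$. Its completion there ends at $x+e^h$, so $x+e^h\ge_R x+e^i$. With the hypothesis of (G2), this is a tie. Hence $h=i$, the run ends at $u-e^j$, and (G2) follows. $\square$

**Remark.** The second assertion fails if ties are allowed. Fix an infinite increasing lattice path beginning $0,e^1,2e^1,2e^1+e^2$. Let $r(z)=z(E)+\frac12$ on the path and $r(z)=z(E)$ elsewhere. From 0, the MAA follows the path as long as it can and then continues to level $V(E)$, which is optimal. Yet (G2) fails at $x=e^2$ with $i=2$ and $j=k=1$.

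## 4. A Polynomial Algorithm for Persistent Orders

Throughout this section $R$ is persistent. We may compare any two points of $\mathbf N^E$ and test membership in $F$, and $V(E)$ is given.

An activity that ties for best at a trial point need not be short of units in any optimum, so ordinary bisection does not apply. We show instead that ties can be exploited. If the optimal points of a level lie close together, they give a lower bound on some variable. If they lie far apart, the greedy path can be extended by many units at once.

### 4.1. Sets of Optimal Solutions

**Lemma 3 (Extension).** *If $b(E)\le t\le c\le V(E)$, every $p\in O_t(F,b)$ lies below a point of $O_c(F,b)$.*

**Proof.** Fix a greedy path from $b$ to level $c$, and use downward induction on $s(p)$. If $s(p)=t$, then $p=x^t\le x^c$. Otherwise take $y=p-e^j$ as in (1). By induction, a point of $O_c(F,b)$ lies above $y$, so $O_c(F,y)\subseteq O_c(F,b)$. Since $p$ is optimal on its level, $j$ is best at $y$. Apply Theorem 1 to a greedy path from $y$ that begins with $j$. $\square$

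The next lemma uses an argument familiar from chip-firing games (Björner, Lovász and Shor 1991).

**Lemma 4 (Joins).** *Let $(x^s)$ be a free greedy path from $b$, and let $y\ge b$. After repetitions are deleted, $(x^s\vee y)$ is a free greedy path from $y$.*

**Proof.** Let $x^{s+1}=x^s+e^i$. If $x^s_i<y_i$, the join does not change. Otherwise it increases by $e^i$. In that case $x^s\vee y$ agrees with $x^s$ in component $i$, so $i$ is best there by Lemma 2. $\square$

Define the *envelope* $w^t(b)$ as the componentwise maximum of the points of $O_t(b)$. By Lemma 3, it is nondecreasing in $t$.

**Lemma 5 (Envelopes).** *If $p\in O_t(b)$ and $p\le q\le w^{t+1}(b)$, then $q\in O_{q(E)}(b)$.*

**Proof.** Since envelopes are nondecreasing, it suffices to treat $q=p+e^k$. Choose $z\in O_{t+1}(b)$ with $z_k>p_k$. Fix a free greedy path from $b$, and use downward induction on $s=s(p)$.

*Case 1: $p$ and $x^s$ agree outside component $k$.* This includes $s=t$. Put $y=b\vee(p_k+1)e^k$. Then $p+e^k=x^s\vee y$, which lies in $O_{t+1}(y)$ by Lemma 4 and Theorem 1. Since $z\ge y$, we get $p+e^k\ge_R z$.

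*Case 2: $p_j>x^s_j$ for some $j\ne k$.* Write $x^{s+1}=x^s+e^i$ and $y=p-e^j$. We have $p_i=x^s_i$, so $i\ne j$. By Lemma 2, $i$ is best at both $y$ and $p$.

If $k=i$, then $p+e^k\in O_{t+1}(b)$ by Lemma 3. Suppose $k\ne i$. The point $p'=y+e^i$ lies in $O_t(b)$, with $s(p')>s$ and $p'_k=p_k$. By induction, $p'+e^k\in O_{t+1}(b)$. As $p$ is optimal on its level, $j$ is best at $y$, and hence at $y+e^k$. Thus

$$p+e^k=y+e^k+e^j\ \ge_R\ y+e^k+e^i=p'+e^k.\qquad\square$$

### 4.2. A Single Budget Constraint

We seek a point of $O_B(0)$, where $B\le V(E)$. For the analysis, fix a free greedy path from 0 to level $B$, and let $g$ be its last point. The algorithm does not know $g$.

**Procedure Probe($x$)**

*Step 0.* If $x(E)>B$, return nothing. If $x(E)=B$, return the candidate $x$. Otherwise start a free greedy path from $x$ by taking one step.

*Step 1.* Let $p$ be the last point of the path and $t$ its level. If $t=B$, return the candidate $p$.

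*Step 2.* Compute $w=w^t(x)$. If $w_k-x_k>w(E)-t$ for some $k$, return the index $k$.

*Step 3.* Extend the path from $p$ toward $w$, one component after another, up to level $\min(B,w(E))$. Return to Step 1.

**Lemma 6.** *Probe($x$) can be carried out with $O(n^2L^2)$ comparisons and polynomial additional work. A returned candidate lies in $O_B(x)$. A returned index $k$ satisfies $g_k>x_k$.*

**Proof.** By Lemma 5, every point added in Step 3 is optimal on its level among the points above $x$. So the path remains greedy, and a candidate lies in $O_B(x)$.

Suppose $k$ is returned. Every $z\in O_t(x)$ satisfies $z\le w$, and hence

$$z_k\ge w_k-(w(E)-t)>x_k.$$

Join the fixed path from 0 to $g$ with $x$. The joined path passes through level $t$. By Lemma 4 and Theorem 1, it therefore contains a point $z\in O_t(x)$ with $z\le g\vee x$. Hence $g_k>x_k$.

If Step 3 is reached, then

$$w(E)-t\ \ge\ \max_k(w_k-x_k)\ \ge\ (t-x(E))/n.$$

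Each round thus reaches level $B$ or multiplies $t-x(E)\ge1$ by at least $1+1/n$. There are $O(nL)$ rounds.

It remains to compute $w_k$. Let $x_k\le a\le x_k+t-x(E)$ and $y=x\vee ae^k$. The join of the current path with $y$ contains a point of level $t$, which belongs to $O_t(y)$. We have $w_k\ge a$ exactly when this point is tied with $p$. Bisection on $a$ therefore finds $w_k$ with $O(L)$ comparisons. The path is stored as $O(n^2L)$ axis-parallel segments, and the required point of the join is located by bisection along it, without comparisons. $\square$

A probe at any $x\le g$ either solves the problem or improves a lower bound on $g$. When $x\not\le g$, however, we are not told which component is too large. We handle this by doubling and halving step sizes, in the spirit of Littlestone (1988).

**Budget Algorithm**

*Step 0.* Set $\ell_k:=0$ and $m_k:=0$ for all $k$.

*Step 1.* Set $x_k:=\ell_k+2^{m_k}-1$ for all $k$, and call Probe($x$).

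*Step 2.* If an index $k$ is returned, *advance*: set $\ell_k:=x_k+1$ and $m_k:=m_k+1$. Otherwise *retreat*: record the candidate, if any, and set $m_k:=\max(0,m_k-1)$ for all $k$.

*Step 3.* If $3nL+1$ retreats have occurred, output the best recorded candidate. Otherwise return to Step 1.

**Proposition 2.** *The Budget Algorithm finds a point of $O_B(0)$ with $O(n^4L^3)$ comparisons.*

**Proof.** By Lemma 6, $\ell\le g$ throughout. Put $d_k=g_k-\ell_k+1$, so that $1\le d_k\le B+1$, and let $\lambda_k=\lfloor\log_2d_k\rfloor$. Then $x_k\le g_k$ exactly when $m_k\le\lambda_k$. The potential

$$\Phi=\sum_k\max(0,m_k-\lambda_k)$$

is initially zero, and it vanishes exactly when $x\le g$. A retreat never raises $\Phi$, and lowers it by at least 1 if $\Phi>0$.

Consider an advance on $k$, with primes denoting new values. Before it, $m_k\le\lambda_k$. Hence $\Phi$ rises by at most $1+\lambda_k-\lambda'_k$. It rises only if $d'_k<2^{m_k+1}$, and then

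$$d_k=d'_k+2^{m_k}>\tfrac32d'_k.$$

For each $k$ this happens at most $\log_{3/2}(B+1)\le2L$ times, while the decreases of $\lambda_k$ sum to at most $L$. The total rise of $\Phi$ is therefore at most $3nL$.

Consequently, some retreat occurs with $x\le g$. That probe returns a candidate in $O_B(x)$, and $O_B(x)\subseteq O_B(0)$ because $g\in O_B(0)$.

Finally, $m_k\le L+1$ throughout, and $m_k$ decreases at most $3nL+1$ times. So there are $O(nL)$ advances on each $k$, and $O(n^2L)$ probes in all. $\square$

By translation, the same algorithm finds a point of any $O_t(b)$ with $t\le V(E)$. It also finds $w^t(b)$ in $O(nL)$ calls: for each $k$, bisect on $a$ and compare a point of $O_t(b\vee ae^k)$ with a point of $O_t(b)$.

### 4.3. General Polymatroids

As in the algorithms of Fujishige (1980) and Groenevelt (1991), we proceed in stages, each of which saturates a further activity.

**Theorem 4.** *Let $R$ be persistent, $F$ a polymatroid and $b\in F$.*

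(a) *For $b(E)\le c\le V(E)$, a point of $O_c(F,b)$ can be found with $O(n^6L^5)$ comparisons, $O(n^2L)$ membership tests and additional work polynomial in $n$ and $L$.*

(b) *If $R$ is nondecreasing, one such computation solves $P(R,F,b,c)$. If $R$ satisfies* (R1), *then $O(L)$ such computations suffice.*

**Proof.** (a) Truncate $F$ at level $c$. We maintain a point $p\ge b$ that lies below a point of $O_c(F,b)$, starting with $p=b$. If $p(E)=c$, we are done.

Otherwise let $A=A(p)$, which is nonempty. Every point of $F$ above $p$ agrees with $p$ outside $A$. During this stage we hold these components fixed, so that $O_t(p)$ and $w^t(p)$ refer to the free problem on $A$.

Call a point $z$ *open* if $z+e^i\in F$ for all $i\in A$. Points below an open point are open. The envelope $w^{p(E)}(p)=p$ is open, while $w^c(p)$ is not. By bisection, find $t$ such that $w^t(p)$ is open and $w^{t+1}(p)$ is not.

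Compute a point $q\in O_t(p)$. It is open, and $q\le w^{t+1}(p)$. Walk from $q$ to $w^{t+1}(p)$ by unit steps, one component after another. Let $p'$ be the first point of the walk that is not open. Its level is at most $c$, and it is found by bisection.

Since its predecessor is open, $p'\in F$. By Lemma 5, $p'$ is optimal on its level in the free problem, so $p'\in O_{p'(E)}(F,p)$. By Lemma 3, it lies below a point of $O_c(F,p)\subseteq O_c(F,b)$. We may therefore replace $p$ by $p'$.

As $A(p')$ is a proper subset of $A(p)$, there are at most $n$ stages. Each computes $O(L)$ envelopes and tests $O(L)$ points for openness. This makes $O(n^2L^2)$ calls of the Budget Algorithm and $O(n^2L)$ membership tests in all.

(b) If $R$ is nondecreasing, use level $V(E)$. Now assume (R1), and let $(x^t)$ be a greedy path from $b$. If $x^t\ge_R x^{t+1}$, then no activity in $A(x^t)$ improves $x^t$. By (R1), no later step is an improvement either. Thus the optimal values of the levels first increase strictly and then never increase. Bisection, using (a), finds the best level that is at least $\max(c,b(E))$. $\square$

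## 5. A Faster Algorithm for Weakly Concave Orders

Under (R3), the scaling method of Hochbaum (1994) can be adapted. Her method ranks activities by their marginal returns. We replace this ranking by a relation that need not be transitive.

For $i\ne j$ and $p,q\in\mathbf N$, say that $(i,p)$ *beats* $(j,q)$ if $y+e^i\ge_R y+e^j$ whenever $y_i\le p$ and $y_j=q$.

**Lemma 7.** *Let $R$ satisfy* (R3). *At least one of $(i,p)$ and $(j,q)$ beats the other, and such a winner can be found with $O(\log(p+q+2))$ comparisons.*

**Proof.** Write $(\alpha,\beta)$ for $\alpha e^i+\beta e^j$. Within the rectangle $0\le\alpha\le p$, $0\le\beta\le q$, define

$$H=\{(\alpha,\beta):(\alpha+1,\beta)>_R(\alpha,\beta+1)\},\qquad K=\{(\alpha,\beta):(\alpha,\beta+1)>_R(\alpha+1,\beta)\}.$$

By (R3), $H$ is closed under decreasing $\alpha$, and $K$ under decreasing $\beta$. Since the two sets are disjoint,

$$\text{no }(\alpha,\beta)\in H\text{ and }(\alpha',\beta')\in K\text{ satisfy }\alpha'\le\alpha\text{ and }\beta'\ge\beta.\tag{2}$$

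Call column $\alpha$ *full* if $(\alpha,q)\in K$, and row $\beta$ *full* if $(p,\beta)\in H$. A full column lies entirely in $K$, and a full row entirely in $H$, so they cannot coexist. By (R3), $(i,p)$ wins if there is no full column, and $(j,q)$ wins if there is no full row.

We maintain an interval $I$ containing all full columns and an interval $J$ containing all full rows, starting from the sides of the rectangle. Once either has at most two elements, we test these directly and obtain a winner.

Otherwise let $\delta=\lfloor\min(|I|,|J|)/3\rfloor$. Let $I_1$ consist of the $\delta$ largest elements of $I$, and $I_2$ of the next $\delta$. Define $J_1$ and $J_2$ likewise. Let $D_{11}$, $D_{21}$ and $D_{12}$ be the diagonals of slope $-1$ of the squares $I_1\times J_1$, $I_2\times J_1$ and $I_1\times J_2$.

For each such diagonal, running from $(\alpha,\beta)$ to $(\alpha+\delta-1,\beta-\delta+1)$, compare $(\alpha,\beta+1)$ with $(\alpha+\delta,\beta-\delta+1)$. By transitivity, the diagonal meets $K$ if the first point is better, and meets $H$ if the second is better. If they are tied, it meets both sets or neither.

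*Case 1: a strict comparison shows that a diagonal meets $H$.* By (2), we may replace $I$ by $I_1\cup I_2$.

*Case 2: a strict comparison shows that a diagonal meets $K$.* By (2), we may replace $J$ by $J_1\cup J_2$.

*Case 3: all three comparisons are ties.* Suppose $D_{11}$ meets both sets. Decreasing $\alpha$ by $\delta$ shows that $D_{21}$ meets $H$, and hence also $K$. Decreasing $\beta$ by $\delta$ shows that $D_{12}$ meets $K$, and hence also $H$. A point of $K\cap D_{21}$ and a point of $H\cap D_{12}$ contradict (2). So $D_{11}$ meets neither set, and we may delete $I_1$ from $I$ and $J_1$ from $J$.

In every case, $|I|\,|J|$ falls to at most $4/5$ of its value. $\square$

Truncate $F$ at level $c$. The following phase takes a point $\ell\in F$ and an integer $\Delta\ge1$.

**Scaling Phase**

*Step 0.* Set $x:=\ell$.

*Step 1.* If $A(x)=\varnothing$, return $\ell'$, where $\ell'_k=\max(\ell_k,x_k-\Delta+1)$ for all $k$.

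*Step 2.* Let $i$ win a knockout tournament among the pairs $(k,x_k)$, $k\in A(x)$, with matches decided by Lemma 7.

*Step 3.* Increase $x_i$ by the largest feasible amount not exceeding $\Delta$. Return to Step 1.

**Lemma 8.** *Let $R$ satisfy* (R3). *Then $\ell'$ lies below a point of $O_c(F,\ell)$, and $c-\ell'(E)\le n(\Delta-1)$.*

**Proof.** The inequality holds because the final $x$ has level $c$. For the first assertion, we construct alongside the phase a greedy path from $\ell$ whose last point $y$ satisfies $y_k\le x_k$ for all $k\in A(x)$.

Let $i$ be the winner in Step 2. As long as $y_i\le x_i$, extend the path as follows. By Lemma 1(b), $A(x)\subseteq A(y)$. Choose a best activity $j$ at $y$. If $j\in A(x)\setminus\{i\}$ and $y_j=x_j$, let $k$ be the activity that eliminated $j$. Since $y_k\le x_k$, the activity $k$ is also best at $y$, and we replace $j$ by $k$. Each replacement moves up the tournament. We thus reach a best activity $j$ with $j=i$, or $j\notin A(x)$, or $y_j<x_j$, and we add a unit of it.

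Since $F$ is finite, eventually $y_i=x_i+1$, while $y_k\le x_k$ for the other $k\in A(x)$. Step 3 then restores the invariant and leaves $y_i\ge x_i-\Delta+1$. At the end of the phase we therefore have $y\ge\ell'$. Extend the path to level $c$ and apply Theorem 1. $\square$

**Theorem 5.** *Let $n\ge2$, let $R$ satisfy* (R3), *and let $F$ be a polymatroid. For $b\in F$ and $b(E)\le c\le V(E)$, a point of $O_c(F,b)$ can be found with $O(nL^2\log n)$ comparisons and $O(n^2L+nL^2)$ membership tests. If $R$ is weakly concave, $P(R,F,b,c)$ can be solved with $O(L)$ times this effort.*

**Proof.** Start with $\ell=b$. Run phases with $\Delta=2^L,2^{L-1},\ldots,1$, replacing $\ell$ by $\ell'$ after each. By Lemma 8, $\ell$ always lies below a point of $O_c(F,b)$, and after the last phase it has level $c$.

Each phase starts with $c-\ell(E)\le2n\Delta$, so it makes at most $2n$ increases of size $\Delta$. It makes at most $n$ smaller increases, because each of these removes its activity from $A(x)$.

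Keep the tournament in a balanced binary tree. Changing or deleting an entry requires $O(\log n)$ matches. A phase therefore needs $O(n\log n)$ matches of $O(L)$ comparisons each. It spends $O(n^2)$ membership tests on updating $A(x)$, and $O(nL)$ on the sizes of the increases. The last assertion follows by the bisection in Theorem 4(b). $\square$

## 6. Concluding Remarks and Related Problems

The comparison bound of Theorem 5 is close to the best possible. Under a single budget $B$, each point $g$ of level $B$ is the unique optimum of the separable concave function $-\sum_i|z_i-g_i|$. A comparison has three outcomes, so a deterministic algorithm needs at least $\log_3\binom{B+n-1}{n-1}$ comparisons in the worst case (compare Hochbaum 1994). For $n\ge2$ and $B\ge n^2$, this is $\Omega(nL)$. We do not know whether all persistent orders can be maximized with a number of comparisons nearly linear in $n$.

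In Theorem 4(b), property (R1) cannot be replaced by (G1). Take one activity, $F=[0,B]$, and let $r$ equal 1 at one unknown point of $F$ and 0 elsewhere. Both (G1) and (G2) hold, so the MAA finds the optimum. Yet any deterministic method needs $\Omega(B)$ comparisons. Among the orders of Theorem 2, the choice of the total is thus the only obstacle to a polynomial algorithm.
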